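\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\KAN}{\mathbf{KAN}}
\newcommand{\RELU}{\mathbf{ReLU}}

\title{Near-Optimal Conversion of Piecewise Linear\\ Kolmogorov Arnold Networks to ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A piecewise linear Kolmogorov Arnold Network (KAN) with $L$ layers, width $n$ and $k$ breakpoints per activation function can be rewritten as a ReLU network with $O(Ln^2k)$ neurons \citep{schoots}.
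We show that the true worst-case cost is essentially $Ln^{3/2}k^{1/2}$.
This order is necessary at any depth. It is sufficient up to a factor $O(\sqrt{\log 2n})$, and up to a constant when $k\ge n\log_2^2(2n)$.
We also determine the trade-off between width and depth, and the parameter count of the conversion, up to one logarithmic factor.
\end{abstract}

\section{INTRODUCTION}

Kolmogorov Arnold Networks \citep{liu} learn a univariate function on every edge, whereas a feedforward network learns a single weight.
When these functions are piecewise linear, KANs and ReLU networks represent the same maps, so what separates the two architectures is size.
\citet{schoots} quantify this with the embeddings
\begin{equation}\label{eq:source}
\KAN(L,n,k)\subseteq\RELU\big(L+1,\,n^2(k+1)\big)\subseteq\KAN\big(L+1,\,n^2(k+1),\,1\big).
\end{equation}
The arguments are the depth, the width and the number of breakpoints per edge.
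The second embedding preserves width and depth, but the first spends one neuron on every breakpoint.
\citet{wang} give a similar conversion and leave open whether it is sharp for deep networks.

We answer this question for piecewise linear KANs. We give an exact conversion that yields
\[
\KAN(L,n,k)\subseteq\RELU\big(O(L\log 2n),\;O(n^{3/2}k^{1/2})\big).
\]
It can be arranged to use $O(Ln^{3/2}k^{1/2}\sqrt{\log 2n})$ neurons in total, and $O(Ln^{3/2}k^{1/2})$ neurons when $k\ge n\log_2^2(2n)$ (Section~\ref{sec:upper}).

The exponents of $L$, $n$ and $k$ are all optimal.
Some KANs need $\Omega(Ln^{3/2}k^{1/2})$ neurons, even if we allow any depth, any real weights and arbitrary skip connections (Section~\ref{sec:lower}).
For comparison, counting parameters gives only $\Omega(L^{1/2}nk^{1/2})$.
The same arguments determine, up to a factor $O(\log 2n)$, the depth needed at every width from order $n$ to order $n^{3/2}k^{1/2}$ (Section~\ref{sec:classes}).

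As a consequence, passing to a fully connected ReLU network multiplies the number of parameters by $1+\sqrt{n/k}$ in the worst case, again up to a factor $O(\log 2n)$ (Section~\ref{sec:efficiency}).
When depth is unrestricted, it is therefore wide KANs with few breakpoints that have a polynomial advantage.

\section{RELATED WORKS}

\citet[Theorem 3.3]{wang} convert spline KANs to networks whose activation is a power of ReLU. In degree one their width is $O(n^2k)$, as in \eqref{eq:source}.
They observe that this is necessary if each KAN layer is replaced by a single hidden layer, and they suggest that KANs with large grids may be more parameter efficient than feedforward networks.
Later conversions have the same order. \citet{su} state the width $n^2k+2n$, and \citet{ni} obtain a parameter count that is quadratic in that of the KAN.
\citet{su} also show that KANs attain more linear regions than ReLU networks with the same parameter budget and the same fixed depth.

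For one variable, \citet[Theorem 3.1]{daubechies} represent a linear spline with $k$ breakpoints on an interval with width $W\ge4$ and depth $O(1+k/W^2)$.
Used edge by edge, this construction leads to $O(Ln^2k^{1/2})$ neurons, and to $O(Ln^2k)$ parameters once $k\ge n^2$. It does not lower the exponent of $n$.
Our Lemma~\ref{lem:packet} adapts their idea of subtracting a coarse interpolant and letting one neuron produce many disjoint hat functions.
The new feature is that a neuron serves different edges at different inputs, so its value has to be routed to the right output.

The routing uses the sorting networks of \citet{aks} and a continuous version of packing on a butterfly network \citep{leighton}.
Sorting networks have been implemented with ReLUs before \citep{siegel,huybrechs}.
We also use folding maps, as do \citet{montufar}, \citet{telgarsky} and, for KANs, \citet{su}.
Our lower bound counts linearly independent products. This method is due to \citet{shoup} in arithmetic circuit complexity; see also \citet{raz}. We apply it to the gradient of a network with respect to its weights.

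\section{BACKGROUND}

In this section we fix the function classes and state the results that we import.
Piecewise linear functions are continuous and have finitely many pieces.
The integers $L,n,k$ are positive, all constants in $O$, $\Omega$ and $\Theta$ are absolute, and
\[
\lambda=\log_2(2n),\qquad\text{so that }1\le\lambda\le n.
\]

\begin{definition}
A \emph{KAN layer} is a map $x\mapsto\big(\sum_i\phi_i^j(x_i)\big)_j$ with piecewise linear \emph{activation functions} $\phi_i^j\colon\bR\to\bR$.
The class $\KAN(L,n,k)$ consists of the compositions of at most $L$ KAN layers in which every input and output dimension is at most $n$ and every activation function has at most $k$ breakpoints.
\end{definition}

\begin{definition}
A \emph{ReLU network} $g$ of depth $D$ is a composition of affine maps $\bR^{n_{l-1}}\to\bR^{n_l}$, $l=1,\dots,D$, with a coordinatewise $\relu$ after each map but the last.
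It has width $\max_l n_l$, it has $n_1+\dots+n_{D-1}$ neurons, and it has $\#(g)=\sum_l n_l(n_{l-1}+1)$ parameters.
The class $\RELU(D,W)$ consists of the maps computed with depth at most $D$ and width at most $W$.
\end{definition}

Our lower bounds hold in a more general model.
A \textbf{ReLU circuit} is a sequence of neurons, each the $\relu$ of an affine function of the inputs and all earlier neurons. Its outputs are affine functions of the inputs and all neurons.

We use the following operations on ReLU networks without comment.
Consecutive affine maps can be merged, so affine functions of a layer cost no neurons.
A value $y=\relu(y)-\relu(-y)$ can be carried through a layer by two neurons.
Each of $|y|$, $\min(y,y')$ and $\max(y,y')$ takes one hidden layer of constant width.

A \textbf{sorting network} applies the map $(y,y')\mapsto(\min(y,y'),\max(y,y'))$ to prescribed disjoint pairs of coordinates in each round.
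For every $R\ge2$ there is one that sorts $R$ real numbers in $O(\log R)$ rounds \citep{aks}.

We need three standard facts on \textbf{semialgebraic sets} \citep{dries}.
First, a projection of a semialgebraic set is semialgebraic, and the projection map has a semialgebraic right inverse on it.
Second, a semialgebraic set with empty interior has Lebesgue measure zero.
Third, a semialgebraic map on a non-empty open set is $C^1$ on some non-empty open subset.

\section{CONVERTING KANS TO SMALL RELU NETWORKS}

We first construct the conversion, then prove the lower bound, and finally express both as statements about classes.

\subsection{Every KAN has a Small ReLU}\label{sec:upper}

Consider first a single breakpoint $b$ inside an interval $(\tau,\tau')$, and put $\theta=(\tau'-b)/(\tau'-\tau)$. Then
\begin{equation}\label{eq:hat}
\relu(x-b)=\theta\relu(x-\tau)+(1-\theta)\relu(x-\tau')-T_b(x),
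\end{equation}
where the hat function $T_b$ equals $\min\big(\theta(x-\tau),(1-\theta)(\tau'-x)\big)$ on $[\tau,\tau']$ and vanishes elsewhere.
The two ReLUs on the right can be shared by all breakpoints in the interval.
The neurons that compute $T_b$ are idle outside the interval, so there they can work for another edge, provided that we record which output they are working for.

\begin{definition}
A \emph{message} is a pair $(r,A)$ of real functions on a common domain such that $r$ is bounded, $1\le A\le n$, and $A$ is an integer wherever $r\ne0$.
The \emph{delivery} of messages $(r_t,A_t)_{t=1}^K$ is the function
\[
x\mapsto\sum_{t\,:\,r_t(x)\ne0}r_t(x)\,\be_{A_t(x)},
\]
where $\be_1,\dots,\be_n$ is the standard basis of $\bR^n$.
\end{definition}

The first lemma turns the edges leaving one node into messages. The next two compute deliveries, and the theorem assembles whole KANs.

\begin{lemma}\label{lem:packet}
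Let $p,q\ge1$ be integers and let $\psi\colon\bR\to\bR^n$ be a sum of at most $pq$ terms of the form $a\relu(x-b)\be_j$.
Then a ReLU network with two hidden layers of width $O(p+q)$ computes a map $\psi_0\colon\bR\to\bR^n$ and $4\min(q,2n)$ messages whose delivery is $\psi-\psi_0$.
\end{lemma}

\begin{proof}
We may assume that there is at least one term and that every coefficient $a$ is non-zero.
List the numbers $b$ in increasing order, with multiplicity, and mark the first, the last and every $q$-th entry.
Let $\tau_0<\dots<\tau_s$ be the marked values, so $s\le p+1$.
Put $\tau_{-1}=\tau_0-1$ and $\tau_{s+1}=\tau_s+1$, and let $\xi_\beta$ be the midpoint of $I_\beta=[\tau_{\beta-1},\tau_\beta]$.
At most $q$ terms have their breakpoint in the interior of any one $I_\beta$.

The first hidden layer consists of all $\relu(x-\tau_\beta)$ and $\relu(x-\xi_\beta)$, and we carry it into the second.
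Its affine combinations include every piecewise linear function that has its breakpoints among these points and is constant to the left of them.
Apply \eqref{eq:hat} to each term with $b$ in the interior of some $I_\beta$.
Collect in $\psi_0$ all terms with breakpoint at some $\tau_\beta$, old or new.
Then $\psi-\psi_0$ is the sum of the \emph{remainders} $-aT_b\be_j$.

For $1\le\beta\le s$, let $U_\beta$ be the hat function with support $[\tau_{\beta-1},\xi_{\beta+1}]$ and peak value $1$ at $\tau_\beta$.
Let $V_\beta$ be the one with support $[\xi_{\beta-1},\tau_\beta]$ and peak value $1$ at $\tau_{\beta-1}$.
Both are linear on $I_\beta$, and at each point outside $I_\beta$ one of them vanishes.
Hence every $|a|T_b$ on $I_\beta$ has the form $\min(c_\beta U_\beta,c'_\beta V_\beta)$ with $c_\beta,c_\beta'\ge0$.
As $\beta$ runs over indices of one parity, the intervals $[\xi_{\beta-1},\xi_{\beta+1}]$ have disjoint interiors, so
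\begin{equation}\label{eq:slot}
\sum_\beta\min(c_\beta U_\beta,c'_\beta V_\beta)=\min(U,V)=\relu(U)-\relu(U-V),
\end{equation}
where $U=\sum_\beta c_\beta U_\beta$ and $V=\sum_\beta c'_\beta V_\beta$.
Thus two neurons of the second layer produce one arbitrary non-negative hat on every interval of that parity.

Divide the remainders into four classes according to the sign of $a$ and the parity of $\beta$, and fix a class.
Put $h=\lceil q/n\rceil$ and $K=\min(q,2n)$, so that $Kh\le4q$.
Within each interval, split the remainders with the same output $j$ into as few \emph{bundles} of size at most $h$ as possible.
This gives at most $\min(q,\,q/h+n)\le K$ bundles per interval. Add empty bundles, with output $1$, until there are exactly $K$, and number them.

For $1\le t\le K$, let $r_t$ be the sum of the functions $-aT_b$ over the $t$-th bundles of all intervals of the class.
Up to sign, $r_t$ is a sum of $h$ expressions of the form \eqref{eq:slot}.
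On each of these intervals let $A_t$ equal the output of its $t$-th bundle.
Intervals of equal parity are disjoint, so we can extend $A_t$ linearly between them and by constants beyond them. (If there is no such interval, take $A_t=1$.)
Then $A_t$ is an affine combination of the first layer, and we carry it into the second.

The pairs $(r_t,A_t)$ are messages, and their delivery is the sum of the remainders in the class.
Each class uses $O(Kh)=O(q)$ neurons in the second layer.
\end{proof}

An address $A_t$ is continuous, so it cannot always be an integer, and routing must remain exact while it moves.
We achieve this by computing the following map exactly for all real arguments in its domain.
Write $\clip(y)=\relu(y)-\relu(y-1)$.

\begin{lemma}\label{lem:hist}
A ReLU network of width $O(n)$ and depth $O(\lambda)$ computes the map $H\colon[0,n]^n\to\bR^n$ given by
\[
H_j(z)=\sum_{t=1}^n\clip(j-z_t).
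\]
\end{lemma}

\begin{proof}
\emph{Sorting.}
Let $R=2^\ell$ be the least power of two with $R\ge2n$.
Use a sorting network on the list consisting of $z_1,\dots,z_n$, the constants $0,1,\dots,n$, and $R-2n$ further copies of $n$.
Call the result $w_0\le\dots\le w_R$.
Each gap $[w_{i-1},w_i]$ lies in an interval $[j-1,j]$ with $1\le j\le n$.
For $1\le i\le R$ and $j\in\bZ$, define the \emph{mass}
\[
\mu_{ij}=\begin{cases}i\,(w_i-w_{i-1})&\text{if }[w_{i-1},w_i]\subseteq[j-1,j],\\0&\text{otherwise.}\end{cases}
\]
The masses are non-negative, they vanish unless $1\le j\le n$, and their total is at most $Rn$.
If $y$ is interior to the $i$-th gap and lies in $[j-1,j]$, then exactly $i$ entries of the list are below $y$, and $j$ of these are constants.
Since $H_j(z)=\int_{j-1}^j|\{t:z_t<y\}|\,dy$, we obtain
\begin{equation}\label{eq:mass}
H_j(z)=\sum_{i=1}^R\mu_{ij}-j.
\end{equation}

For $0\le d\le\ell$, divide $\{1,\dots,R\}$ into \emph{blocks of level $d$}, each consisting of $2^d$ consecutive indices.
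For such a block $B$ and a residue $\rho$ modulo $2^{d+2}$, put
\[
S_d(B,\rho)=\sum_{i\in B}\ \sum_{j\equiv\rho\ (\mathrm{mod}\ 2^{d+2})}\mu_{ij}.
\]
There are $4R$ of these numbers at each level. Those at level $\ell$ include the sums in \eqref{eq:mass}, because $4R>n$.
We will compute them level by level.

Let $\omega_B$ be the left endpoint of the first gap of $B$. Gaps have length at most one, so
\begin{equation}\label{eq:near}
0<j-\omega_B\le2^d\qquad\text{whenever }\mu_{ij}>0\text{ for some }i\in B.
\end{equation}

\emph{Control values.}
Compute $\dist(w_i-\rho,4\bZ)$ for $0\le i\le R$ and $\rho\in\{0,1,2,3\}$. Compute also
\[
\delta(B,c)=\dist\big(\omega_B-c2^d,\;2^{d+3}\bZ\big)
\]
for every block $B$ of level $d<\ell$ and every $c\in\{0,\dots,7\}$.
There are fewer than $2R$ blocks over all levels, so these are $O(R)$ numbers.
Each has the form $\dist(y,M\bZ)$, where $|y|\le4R$ and $M\le4R$ is a power of two.
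It is obtained with constant width and depth $O(\lambda)$ from
\[
\dist(y,8R\bZ)=|y|,\qquad\dist(y,M\bZ)=\tfrac M2-\big|\dist(y,2M\bZ)-\tfrac M2\big|.
\]
We carry the control values through the rest of the network.

\emph{Level $0$.}
The function $\chi_\rho(y)=\relu\big(1-\dist(y-\rho,4\bZ)\big)$ has slope $1$ on $[j-1,j]$ if $j\equiv\rho\pmod4$, and is non-increasing on $[j-1,j]$ otherwise. Hence
\[
S_0(\{i\},\rho)=i\cdot\relu\big(\chi_\rho(w_i)-\chi_\rho(w_{i-1})\big).
\]

\emph{From level $d$ to level $d+1$.}
Fix a block $B$ of level $d$ and an integer $0\le\rho<2^{d+3}$.
Write $S_d(B,\rho)=X+X'$, where $X$ collects the masses with $j\equiv\rho$ and $X'$ those with $j\equiv\rho+2^{d+2}$, both modulo $2^{d+3}$.
Put $c=\lfloor\rho/2^d\rfloor$ and $\delta=\delta(B,c)$.
If $B$ has positive mass at $j$, then by \eqref{eq:near}
\[
\omega_B-c2^d=(j-\rho)+\eta,\qquad\text{where }\eta=(\omega_B-j)+(\rho-c2^d)\in[-2^d,2^d].
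\]
So $X>0$ implies $\delta\le2^d$, while $X'>0$ implies $\delta\ge3\cdot2^d$. It follows that
\[
X=\relu\big(S_d(B,\rho)-Rn\cdot\relu(\delta-2^d)\big).
\]
Indeed, if $X>0$ then $X'=0$ and nothing is subtracted. If $X'>0$ then $X=0$ and at least $2Rn$ is subtracted. If $X=X'=0$ then both sides vanish.

Adding the values $X$ for the two halves of a block of level $d+1$ gives its value of $S_{d+1}$ at $\rho$.
Each level thus takes two hidden layers of width $O(R)$. Since $R<4n$, the whole network has width $O(n)$ and depth $O(\lambda)$.
\end{proof}

\begin{lemma}\label{lem:deliver}
The delivery of $K\ge1$ messages can be computed from their values by a ReLU network of width $O(K+n)$ and depth $O(\lambda)$.
It can also be computed with one hidden layer of width $O(Kn)$.
\end{lemma}

\begin{proof}
Choose $\Lambda>0$ with $|r_t|\le\Lambda$ for all $t$.
Put $z_t=A_t-\frac12$ and $z'_t=z_t-r_t/(2\Lambda)$. Both lie in $[0,n]$.
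For an integer $j$, consider
\[
2\Lambda\big(\clip(j-z'_t)-\clip(j-z_t)\big).
\]
If $r_t=0$ this vanishes, whatever the value of $A_t$.
Otherwise $A_t$ is an integer and $z_t,z'_t\in[A_t-1,A_t]$, so the expression equals $r_t$ for $j=A_t$ and $0$ for every other $j$.
Its sum over $t$ is therefore the $j$-th coordinate of the delivery. This proves the second claim.

For the first, pad with messages $(0,1)$ to form $\lceil K/n\rceil$ groups of size $n$.
Apply Lemma~\ref{lem:hist} in parallel to $z$ and to $z'$ in every group, and add the vectors $2\Lambda(H(z')-H(z))$.
\end{proof}

The dependence of depth on width will be governed by
\[
\Delta(W)=\frac{n^{3/2}k^{1/2}}{W}+\frac{n^2k}{W^2}.
\]

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ such that every $f\in\KAN(L,n,k)$ is computed exactly, on its whole domain, by ReLU networks of each of the following sizes.
\begin{enumerate}
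\item[(a)] Depth $O(L\lambda)$ and $O(Ln^{3/2}k^{1/2}\lambda^{1/2})$ neurons. If $k\ge n\lambda^2$, then $O(Ln^{3/2}k^{1/2})$ neurons suffice.
\item[(b)] Width at most $W$ and depth $O\big(L\lambda(1+\Delta(W))\big)$, for any $W\ge C_0n$. If $k\ge n\lambda^2$ and $W\ge C_0n\lambda$, then depth $O\big(L(\lambda+\Delta(W))\big)$ suffices.
\item[(c)] Depth at most $3L+1$ and width $O(n^{3/2}k^{1/2}+n^3)$.
\end{enumerate}
\end{theorem}

\begin{proof}
It is enough to convert one KAN layer and compose the results. After padding with zeros, the layer is a map $\Phi\colon\bR^n\to\bR^n$.
Each activation function is an affine function plus at most $k$ terms $a\relu(x-b)$, so
\[
\Phi(x)=\Phi_{\mathrm{aff}}(x)+\sum_{i=1}^n\psi_i(x_i),
\]
where $\Phi_{\mathrm{aff}}$ is affine and each $\psi_i$ is a sum of at most $nk$ terms as in Lemma~\ref{lem:packet}.

(a) Let $pq\ge nk$. Apply Lemma~\ref{lem:packet} to all $\psi_i$ in parallel, while carrying $x$.
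Add the $n$ maps $\psi_0$ to $\Phi_{\mathrm{aff}}(x)$, and carry this vector while Lemma~\ref{lem:deliver} delivers all $4n\min(q,2n)$ messages together.
Adding the delivery gives $\Phi(x)$. The depth is $O(\lambda)$ and the number of neurons is
\[
O\big(n(p+q)+\lambda n\min(q,n)\big).
\]
Take $p=\lceil\sqrt{nk\lambda}\,\rceil$ and $q=\lceil\sqrt{nk/\lambda}\,\rceil$. Since $nk\ge\lambda$, the count is $O(n\sqrt{nk\lambda})$.
If $k\ge n\lambda^2$, take $p=q=\lceil\sqrt{nk}\,\rceil$ instead and use $\lambda n^2\le n\sqrt{nk}$.

(b) Let $w\ge n$ be an integer and put $p=q=\min(w,\lceil\sqrt{nk}\,\rceil)$.
Split each $\psi_i$ into $\lceil nk/q^2\rceil$ sums of at most $q^2$ terms, which gives $P=n\lceil nk/q^2\rceil$ sums in all.

The network carries $x$ and a running total in $\bR^n$, initially $\Phi_{\mathrm{aff}}(x)$, and works in rounds.
A round applies Lemma~\ref{lem:packet} to the next $\lfloor w/q\rfloor$ sums in parallel, or to all that remain, and adds their maps $\psi_0$ to the total.
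This takes two hidden layers of width $O(w)$ and creates at most $4w$ messages.
After the round we add their delivery to the total, with width $O(w)$ and depth $O(\lambda)$.

There are at most $1+2Pq/w$ rounds.
If $q=\lceil\sqrt{nk}\,\rceil$, then $P=n$ and $Pq/w\le2n\sqrt{nk}/w$.
Otherwise $q=w<\sqrt{nk}$ and $Pq/w\le2n^2k/w^2$.
So there are at most $1+4\Delta(w)$ rounds, and the depth is $O\big(\lambda(1+\Delta(w))\big)$.

Now suppose that $k\ge n\lambda^2$ and $w\ge n\lambda$.
Then $q\ge n\lambda$, so a round creates at most $8nw/q\le8w/\lambda$ messages.
We carry these along, and deliver only after every $\lceil\lambda\rceil$ rounds and after the last round.
At most $16w$ messages are ever waiting, so the width is still $O(w)$, while the depth drops to $O(\lambda+\Delta(w))$.

In both cases the width is at most $C_1w$ for an absolute constant $C_1$.
Set $C_0=2C_1$ and $w=\lfloor W/C_1\rfloor$. Then $w\ge W/C_0$, so $w$ meets the conditions above and $\Delta(w)=O(\Delta(W))$.

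(c) Proceed as in (a) with $p=q=\lceil\sqrt{nk}\,\rceil$, but deliver the at most $8n^2$ messages with one hidden layer. Each KAN layer then takes three hidden layers.
\end{proof}

\subsection{Some KANs have no Much Smaller ReLU}\label{sec:lower}

At any input, the gradient of a circuit with respect to its weight matrix is the restriction of a matrix of rank one.
A circuit with $N$ neurons may have about $N^2$ weights, but each such gradient is described by two vectors of length about $N$.
The next lemma turns this into a lower bound.

\begin{lemma}\label{lem:products}
Let $f_\alpha\colon\bR^n\to\bR$ be a family of functions indexed by $\alpha=(\alpha_{\nu,c})$ in a non-empty open box $\mathcal A\subset\bR^{t\times m}$.
Let $\mathcal S\subseteq\{1,\dots,m\}^t$, and let $x_s\in\bR^n$ be given for each $s\in\mathcal S$.
Suppose that each $f_\alpha(x_s)$ is a polynomial in $\alpha$ on $\mathcal A$, and that throughout $\mathcal A$, for all $s$ and $\nu$,
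\begin{equation}\label{eq:triangular}
\frac{\partial f_\alpha(x_s)}{\partial\alpha_{\nu,c}}=0\quad\text{if }c>s_\nu,\qquad
\frac{\partial f_\alpha(x_s)}{\partial\alpha_{\nu,c}}\ne0\quad\text{if }c=s_\nu.
\end{equation}
Then the following holds for almost every $\alpha\in\mathcal A$. If a ReLU circuit with $N$ neurons and $Q$ non-zero parameters agrees with $f_\alpha$ at all points $x_s$, then
\begin{equation}\label{eq:products}
|\mathcal S|\le\Big(\frac{\eu(N+n+t)}{t}\Big)^{2t}\qquad\text{and}\qquad|\mathcal S|\le\Big(\frac{\eu(Q+t)}{t}\Big)^{t}.
\end{equation}
\end{lemma}

\begin{proof}
Record the parameters of a circuit in a matrix $Y$. Its $N+1$ rows are the affine functions feeding the neurons and the output. Its $N+n+1$ columns correspond to the neurons, the inputs and the constant $1$.
The \emph{type} of the circuit consists of $N$, the set $E$ of the $Q$ positions where $Y$ is non-zero, and, for each $s$, the set of neurons that are positive at $x_s$.
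There are countably many types.
It therefore suffices to fix a type, assume that circuits of this type fit $f_\alpha$ for a set of $\alpha$ of positive measure, and deduce \eqref{eq:products}.

For each $s$, replace the $\relu$ of a neuron by the identity if the type declares it positive at $x_s$, and by zero otherwise.
The output at $x_s$ becomes a polynomial $G_s(Y)$ in the entries indexed by $E$. It is the true output whenever $Y$ has the given type.
The pairs $(\alpha,Y)$ such that $Y$ has this type and $G_s(Y)=f_\alpha(x_s)$ for all $s$ form a semialgebraic set.
Its projection to $\mathcal A$ has positive measure, and hence non-empty interior.
So on some non-empty open subset of $\mathcal A$ there is a $C^1$ map $\alpha\mapsto Y(\alpha)$, with values supported on $E$, such that
\[
G_s(Y(\alpha))=f_\alpha(x_s)\qquad\text{for all }s\in\mathcal S.
\]

Fix a point $\alpha$ of this subset and put $M_{\nu,c}=\partial Y/\partial\alpha_{\nu,c}$. These matrices are supported on $E$ and do not depend on $s$.
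In the modified circuit for $s$, with parameters $Y(\alpha)$, let $v_s\in\bR^{N+n+1}$ list the values of the neurons, the inputs and the constant.
Let $u_s\in\bR^{N+1}$ list the derivatives of the output with respect to a constant added to each of the $N+1$ affine functions.
The chain rule gives $\partial G_s/\partial Y_{ab}=(u_s)_a(v_s)_b$ for $(a,b)\in E$, and therefore
\begin{equation}\label{eq:rankone}
\frac{\partial f_\alpha(x_s)}{\partial\alpha_{\nu,c}}=u_s^{T}M_{\nu,c}\,v_s.
\end{equation}

For $s\in\mathcal S$, define a polynomial in vector variables $u$ and $v$ by
\[
P_s(u,v)=\prod_{\nu=1}^t u^{T}M_{\nu,s_\nu}v.
\]
By \eqref{eq:triangular} and \eqref{eq:rankone}, we have $P_s(u_s,v_s)\ne0$, and $P_{s'}(u_s,v_s)=0$ if $s'_\nu>s_\nu$ for some $\nu$.
In lexicographic order, the matrix $\big(P_{s'}(u_s,v_s)\big)_{s,s'}$ is thus triangular with non-zero diagonal.
So the polynomials $P_s$ are linearly independent.

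Each $P_s$ is homogeneous of degree $t$ in $u$ and of degree $t$ in $v$. It is also a polynomial of degree $t$ in the $Q$ products $u_av_b$ with $(a,b)\in E$.
Counting monomials gives
\[
|\mathcal S|\le\binom{N+t}{t}\binom{N+n+t}{t}\qquad\text{and}\qquad|\mathcal S|\le\binom{Q+t}{t}.
\]
Now \eqref{eq:products} follows from $\binom at\le(\eu a/t)^t$.
\end{proof}

We apply this with one factor for each of the $nL$ nodes that feed a KAN layer.

\begin{proposition}\label{prop:hard}
Let $k\ge3$. There is a map $F\colon\bR^n\to\bR^n$ in $\KAN(L,n,k)$ whose image has non-empty interior and which has the following property.
If a ReLU circuit with $N$ neurons and $Q$ non-zero parameters computes $F_1+\dots+F_n$, then
\[
N\ge nL\Big(\frac{\sqrt{nk}}{7}-2\Big)\qquad\text{and}\qquad Q\ge nL\Big(\frac{nk}{15}-1\Big).
\]
\end{proposition}

\begin{proof}
Let $\kappa$ be the largest even integer smaller than $k$, so $\kappa\ge k/2$. Put $m=n\kappa$ and $t=nL$.
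Let $\zeta$ vanish outside $[0,\kappa]$, equal $0$ at the even and $m$ at the odd integers of $[0,\kappa]$, and be linear between consecutive integers.
For $c\in\{1,\dots,m\}$ write $J(c)=\lceil c/\kappa\rceil$.
In layer $l\in\{1,\dots,L\}$, give the edge from input $i$ to output $j$ the activation function
\[
y\mapsto\zeta\big(y-(j-1)\kappa\big)+\sum_{c\,:\,J(c)=j}\alpha_{(l,i),c}\,\relu(y-c+1).
\]
Its breakpoints are among the $\kappa+1\le k$ integers from $(j-1)\kappa$ to $j\kappa$.
Let $F_\alpha\in\KAN(L,n,k)$ be the resulting map and $f_\alpha$ the sum of its outputs.
The index $\nu$ of Lemma~\ref{lem:products} ranges over the $t$ pairs $(l,i)$.

Let $\mathcal S$ consist of those $s=(s_{l,i})$ for which $i\mapsto J(s_{l,i})$ is a permutation for every $l$. Then
\[
|\mathcal S|=(n!\,\kappa^n)^L\ge(m/\eu)^t.
\]
Fix $s\in\mathcal S$ and take $\alpha=0$.
Layer $l$ maps the box $B_l=\prod_i(s_{l,i}-1,s_{l,i})$ affinely onto $(0,m)^n$, and its Jacobian there is $m$ times a signed permutation matrix.
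All these boxes lie in $(0,m)^n$. By pulling back a point of $B_L$, we find an input $x_s$ for which the input $y_l$ of layer $l$ lies in $B_l$ for every $l$.

Keep the points $x_s$ fixed. By continuity, $y_l\in B_l$ remains true for all $s$ and $l$ when $\alpha$ is in a small open box $\mathcal A$ around $0$.
On $\mathcal A$, the value $f_\alpha(x_s)$ is therefore a polynomial in $\alpha$, and
\[
\frac{\partial f_\alpha(x_s)}{\partial\alpha_{(l,i),c}}=\gamma_{l,J(c)}\,\relu(y_{l,i}-c+1).
\]
Here $\gamma_{l,j}$ is the derivative of the final sum with respect to output $j$ of layer $l$.
It equals $\pm m^{L-l}$ at $\alpha=0$.
Shrink $\mathcal A$ so that, at every $x_s$, all $\gamma_{l,j}$ are non-zero and the Jacobian of $F_\alpha$ is invertible.
Then the image of $F_\alpha$ has non-empty interior, and \eqref{eq:triangular} holds because $s_{l,i}-1<y_{l,i}<s_{l,i}$.

For almost every $\alpha\in\mathcal A$, Lemma~\ref{lem:products} now gives
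\[
N+n+t\ge\frac{t\sqrt m}{\eu^{3/2}}\qquad\text{and}\qquad Q+t\ge\frac{tm}{\eu^2}.
\]
Take $F=F_\alpha$ and use $n\le t$, $m\ge nk/2$, $\sqrt2\,\eu^{3/2}<7$ and $2\eu^2<15$.
\end{proof}

\begin{theorem}\label{thm:lower}
For all $L,n,k$ there is an $f\in\KAN(L,n,k)$ such that every ReLU circuit computing $f$ has $\Omega(Ln^{3/2}k^{1/2})$ neurons and $\Omega(Ln^2k)$ non-zero parameters.
Moreover, every ReLU network $g$ computing $f$ has $\#(g)=\Omega(Ln^{5/2}k^{1/2})$.
\end{theorem}

\begin{proof}
Suppose first that $nk\ge1000$ and $k\ge3$, and let $f=F$ be the map of Proposition~\ref{prop:hard}.
Adding up the outputs of a circuit increases neither $N$ nor $Q$, so the first two bounds follow.
A piecewise linear map cannot raise dimension, and the image of $f$ has dimension $n$.
Every layer of $g$ thus has width at least $n$, which gives $\#(g)\ge nN$.

Next suppose that $nk\ge1000$ and $k\le2$.
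Put $n'=\lfloor n/3\rfloor\ge166$ and $L'=\lceil L/2\rceil$, and take $F\in\KAN(L',n',3)$ from Proposition~\ref{prop:hard}.
A function with at most three breakpoints is a sum of three functions with at most one.
So each layer of $F$ is a KAN layer $\bR^{n'}\to\bR^{3n'}$ with at most one breakpoint per edge, followed by a linear KAN layer that adds triples.
Omitting the very last linear layer leaves a map $f\in\KAN(2L'-1,n,1)\subseteq\KAN(L,n,k)$.
Its outputs have the same sum as those of $F$, and its image has dimension $n'$, so the previous argument applies.

Finally, if $nk<1000$, then all three claims amount to a bound of $\Omega(L)$.
Let $f$ be the $L$-fold iterate of $x\mapsto2|x|-1$. Its pieces are given by $2^L$ distinct affine functions.
A circuit has at most $\min(N,Q)$ neurons that are not identically zero, and each set of positive neurons determines one affine function. Hence $N,Q\ge L$.
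\end{proof}

The sum of the outputs is itself a KAN with one more layer. For $L\ge2$, the first two bounds of Theorem~\ref{thm:lower} therefore also hold for KANs with a single output.

\subsection{Class Embeddings}\label{sec:classes}

We can now replace the first embedding of \eqref{eq:source} by a nearly tight trade-off.
Let $D(W)$ be the least $D$ such that $\KAN(L,n,k)\subseteq\RELU(D,W)$.

\begin{theorem}\label{thm:classes}
For $C_0n\le W\le C_0n^{3/2}k^{1/2}$ we have
\[
\Omega\big(L\,\Delta(W)\big)\le D(W)\le O\big(\lambda L\,\Delta(W)\big),
\]
and the lower bound holds for every $W$. In particular,
\[
\KAN(L,n,k)\subseteq\RELU\big(O(L\lambda),\,C_0n^{3/2}k^{1/2}\big).
\]
If $k\ge n\lambda^2$ and $C_0n\lambda\le W\le C_0n^{3/2}k^{1/2}/\lambda$, then $D(W)=\Theta\big(L\,\Delta(W)\big)$.
If $k\ge n^3$, then the least $W$ with $\KAN(L,n,k)\subseteq\RELU(3L+1,W)$ is $\Theta(n^{3/2}k^{1/2})$.
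\end{theorem}

\begin{proof}
A network of depth $D$ and width at most $W$ has at most $DW$ neurons and at most $2DW^2$ parameters.
Theorem~\ref{thm:lower} therefore gives $D=\Omega(Ln^{3/2}k^{1/2}/W)$ and $D=\Omega(Ln^2k/W^2)$, which proves all the lower bounds.

In the first range of $W$ we have $\Delta(W)\ge1/C_0$, and in the second we have $\Delta(W)\ge\lambda/C_0$.
The upper bounds on $D(W)$ thus follow from Theorem~\ref{thm:upper}(b).
The last upper bound follows from Theorem~\ref{thm:upper}(c), because $n^3\le n^{3/2}k^{1/2}$ when $k\ge n^3$.
\end{proof}

\section{CONVERSION EFFICIENCY}\label{sec:efficiency}

A KAN with $L$ layers of width $n$ and $k$ breakpoints per edge has $\Theta(Ln^2k)$ parameters.
The network in \eqref{eq:source} has structured weight matrices, but as a fully connected network it has order $Ln^4k^2$ parameters when $L\ge2$.
Let $P(L,n,k)$ be the least number such that every member of $\KAN(L,n,k)$ is computed by a ReLU network $g$ with $\#(g)\le P(L,n,k)$.

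\begin{proposition}
For all $L,n,k$,
\[
\Omega\Big(1+\sqrt{n/k}\Big)\le\frac{P(L,n,k)}{Ln^2k}\le O\Big(\lambda\big(1+\sqrt{n/k}\big)\Big).
\]
If $k\ge n\lambda^2$, then $P(L,n,k)=\Theta(Ln^2k)$.
\end{proposition}

\begin{proof}
The lower bounds are the last two bounds of Theorem~\ref{thm:lower}.
For the upper bounds we combine Theorem~\ref{thm:upper}(b) with $\#(g)\le2DW^2$.
The choice $W=C_0n$ gives
\[
\#(g)=O\big(L\lambda(n^2+n^{5/2}k^{1/2}+n^2k)\big).
\]
If $k\ge n\lambda^2$, the choice $W=C_0n\lambda$ gives
\[
\#(g)=O\big(L(n^2\lambda^3+n^{5/2}k^{1/2}\lambda+n^2k)\big).
\]
This is $O(Ln^2k)$, since $\lambda^3\le n\lambda^2\le k$ and $n^{1/2}\lambda\le k^{1/2}$.
\end{proof}

A conversion with constant overhead therefore exists when $k\ge n\lambda^2$, and none exists when $k/n\to0$.
The advantage of large $k$ found by \citet{su} is consistent with this, because they keep the depths of the two networks equal.

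\section{CONCLUSION}

Converting a piecewise linear KAN does not require one neuron per breakpoint.
In the worst case, and up to a factor $O(\sqrt{\log 2n})$, each of the $nL$ nodes costs $\sqrt{nk}$ neurons, the square root of the number of breakpoints on its outgoing edges.
The construction shows that the edges leaving a node can share their neurons. The lower bound shows that the costs of different nodes add up, even across layers.

\subsection{Limitations and Future Work}

For $k<n\lambda^2$, our bounds differ by a factor $O(\sqrt\lambda)$ for neurons and $O(\lambda)$ for parameters, and we do not know which side is right.
We have determined the optimal width at depth $O(L)$ only for $k\ge n^3$.

The lower bound concerns exact representation, and it holds for almost every member of an explicit family rather than for one named KAN.
It uses different breakpoints on different edges, so KANs with a shared grid may be cheaper to convert.

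The sorting networks in the construction have large constants, and we have not controlled the size of the weights.
It would also be interesting to find the corresponding exponents for splines of higher degree.

\end{document}
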